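# A SHORT PROOF OF GLOBAL CONVERGENCE FOR INEXACT TRUST–REGION INTERIOR–POINT SQP ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self–contained proof of the theorem of Heinkenschloss and Vicente on inexact trust–region interior–point (TRIP) sequential quadratic programming (SQP) algorithms. Under their smoothness, boundedness, and accuracy assumptions, the residual of the first–order optimality conditions has limit inferior zero along every infinite run. The original proof invokes the convergence theory of Dennis, El–Alem, and Maciel. We replace that theory by an induction on one scalar quantity. The proof covers the decoupled and the coupled trust regions. It also covers a shifted form of the coupled region, displayed in the original paper, when the radius reduction factor is less than 1/2. An example shows that this form needs some restriction.

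**Keywords.** nonlinear programming, trust–region methods, SQP, inexactness, penalty parameter, global convergence

**AMS subject classification.** 49M37, 90C30, 90C55

## 1. Introduction

This paper is concerned with the convergence of the inexact TRIP SQP algorithms of Heinkenschloss and Vicente [7] for the problem

$$
\text{minimize } f(y,u)\quad\text{subject to}\quad C(y,u)=0,\quad a\le u\le b. \tag{1.1}
$$

Here $x=(y,u)\in\mathbb R^m\times\mathbb R^{n-m}$, the function $C$ takes values in $\mathbb R^m$, and the bounds may be infinite. The main result of [7], Theorem 5.1, says that the first–order optimality residual tends to zero along a subsequence of the iterates. Its hypotheses are that the problem data and the algorithmic quantities are bounded and that the errors in the linearized equations are suitably small.

The difficulty lies in the interaction between the penalty parameter $\rho_k$ and the trust radius $\delta_k$. A small radius can force a large penalty parameter, which in turn can cause rejections and a still smaller radius. We control both through

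$$
M_k=\rho_k\max\{\alpha\delta_k,\|C(x_k)\|\}^2, \tag{1.2}
$$

where $\alpha>0$ is a small constant. If convergence fails, then each iteration either does not decrease $M_k$ or leaves it above a fixed positive level. When the penalty parameter is raised, however, $M_k=\rho_k\|C(x_k)\|^2=\mathcal O(\|C(x_k)\|)$. Together these facts bound $\rho_k$, and a contradiction follows from the decrease of the merit function.

The proof in [7] takes several estimates from Dennis, Heinkenschloss, and Vicente [3] and then appeals to nine results of Dennis, El–Alem, and Maciel [2, Lemmas 7.9–7.13 and 8.2, Theorems 8.1, 8.3, and 8.4]. In outline, that theory works backwards through runs of rejected steps to bound the radius at penalty increases. It then bounds the penalty parameter, bounds the radius again at all iterations, and treats feasibility and stationarity in separate theorems. Later analyses of inexact SQP methods [6], [8], [11] build on the same theory, and a related analysis with nonmonotone penalty parameters is given in [5]. Our argument compares only consecutive iterations and needs no separate feasibility theorem. It uses no result from these papers.

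Several ingredients are nevertheless due to earlier authors. Lemmas 4.1 and 4.2 are versions of the one–step estimates in [2], [3], [7]. The distinction between $\|C(x_k)\|\le\alpha\delta_k$ and $\|C(x_k)\|>\alpha\delta_k$, and the idea of estimating $\rho_k$ from its update formula, come from El–Alem [4] and from [2]. Lemma 4.3 is a radius bound of a familiar kind; compare [2], Powell [9], and [10, Lemma 3]. What is new, to our knowledge, is the induction on (1.2) and the resulting shortcut.

Section 2 introduces the optimality residual, and Section 3 states the algorithms and the assumptions. The proof is in Section 4. Section 5 treats the shifted coupled trust region, and Section 6 concludes.

All norms are $\ell_2$ norms, and a subscript $k$ on a function denotes its value at $x_k$. We write $p_k\lesssim p_k'$, or $p_k'\gtrsim p_k$, if $p_k\le Kp_k'$ for the indices under discussion, with $K>0$ independent of $k$.

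## 2. First–order necessary optimality conditions

Let $J=(C_y\ \ C_u)$ be the Jacobian of $C$, and set

$$
W=\begin{pmatrix}-C_y^{-1}C_u\\ I\end{pmatrix},\qquad\text{so that } JW=0.
$$

For $a\le u\le b$ and $g\in\mathbb R^{n-m}$, the scaling of Coleman and Li [1] is the diagonal matrix with entries

$$
D(u,g)_{ii}=\begin{cases}(b_i-u_i)^{1/2}&\text{if } g_i<0 \text{ and } b_i<+\infty,\\ (u_i-a_i)^{1/2}&\text{if } g_i\ge0 \text{ and } a_i>-\infty,\\ 1&\text{otherwise.}\end{cases} \tag{2.1}
$$

At a point within the bounds, the first–order conditions for (1.1) read $C=0$ and $D(u,W^T\nabla f)W^T\nabla f=0$. With $D_k=D(u_k,W_k^T\nabla f_k)$, their residual at $x_k$ is

$$
\|D_kW_k^T\nabla f_k\|+\|C_k\|.
$$

## 3. Inexact TRIP SQP algorithms

We restate Algorithm 4.1 of [7] and its hypotheses in abbreviated notation.

### 3.1. Steps and inexactness

Given a multiplier $\lambda_k$ and a symmetric matrix $H_k$, the model of the Lagrangian is

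$$
q_k(s)=f_k+\lambda_k^TC_k+(\nabla f_k+J_k^T\lambda_k)^Ts+\tfrac12s^TH_ks.
$$

Inexact products with $W_k^T$ and $W_k$ are represented as exact products with $P_k^T$ and $Q_k$, where

$$
P_k=\begin{pmatrix}-A_k^T\\ I\end{pmatrix},\qquad Q_k=\begin{pmatrix}-B_k\\ I\end{pmatrix}.
$$

A step has the form $s_k=s_k^{\mathsf n}+Q_k(s_k)_u$, where the quasi–normal component $s_k^{\mathsf n}$ has zero $u$ part. Put

$$
c_k=\|C_k\|,\qquad g_k=P_k^T\nabla q_k(s_k^{\mathsf n}),\qquad \bar D_k=D(u_k,g_k),\qquad \chi_k=\|\bar D_kg_k\|.
$$

With fixed positive constants $\kappa_1,\dots,\kappa_7$, the step must satisfy

$$
\|s_k^{\mathsf n}\|\le\kappa_1c_k,\qquad c_k^2-\|C_k+J_ks_k^{\mathsf n}\|^2\ge\kappa_2c_k\min\{\kappa_3c_k,\delta_k\}, \tag{3.1}
$$

$$
q_k(s_k^{\mathsf n})-q_k(s_k)\ge\kappa_4\chi_k\min\{\kappa_5\chi_k,\kappa_6\delta_k\}-\kappa_7c_k. \tag{3.2}
$$

It must also keep $a<u_k+(s_k)_u<b$, which is all we need from the fraction–to–the–boundary rule [7, (3.4)]. Finally, it must lie in the trust region:

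$$
\nu_k:=\max\{\|s_k^{\mathsf n}\|,\|T_k(s_k)_u\|\}\le\delta_k, \tag{3.3}
$$

where

$$
T_k=\bar D_k^{-1}\ \ \text{(decoupled)}\qquad\text{or}\qquad T_k=\begin{pmatrix}-C_y(x_k)^{-1}C_u(x_k)\\ \bar D_k^{-1}\end{pmatrix}\ \ \text{(coupled)}.
$$

This coupled region agrees with the verbal description and the radius update in [7]. The displayed formula [7, (3.11)] contains an additional shift, which is the subject of Section 5.

The product $J_ks_k$ is computed with an error $e_k$. The computed linearized constraint is therefore

$$
r_k=C_k+J_ks_k+e_k.
$$

### 3.2. The algorithms and general assumptions

The merit function is $L(x,\lambda;\rho)=f(x)+\lambda^TC(x)+\rho\|C(x)\|^2$. For a trial multiplier $\lambda_k^+$, define

$$
v_k=c_k^2-\|r_k\|^2,\qquad h_k=q_k(0)-q_k(s_k)-\lambda_k^Te_k-(\lambda_k^+-\lambda_k)^Tr_k.
$$

The predicted and actual decreases of [7] are then

$$
pred_k=h_k+\rho_kv_k,\qquad ared_k=L(x_k,\lambda_k;\rho_k)-L(x_k+s_k,\lambda_k^+;\rho_k).
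$$

**ALGORITHM 3.1.** Choose $x_0$ with $a<u_0<b$, a multiplier $\lambda_0$, radii $\delta_0,\delta_{min}\in(0,\delta_{max}]$, and parameters $\alpha_1,\eta_1\in(0,1)$, $\rho_{-1}\ge1$, $\bar\rho>0$, $\epsilon_{tol}\ge0$. For $k=0,1,2,\dots$:

1. Compute $s_k^{\mathsf n}$, and stop if $\chi_k+c_k\le\epsilon_{tol}$.
2. Complete the step $s_k$ as in Section 3.1, and compute $\lambda_k^+$.
3. If $h_k+\frac12\rho_{k-1}v_k\ge0$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=-2h_k/v_k+\bar\rho$.
4. If $ared_k/pred_k<\eta_1$, reject the step: set $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)$ and $\delta_{k+1}=\alpha_1\nu_k$.
5. Otherwise accept it: set $(x_{k+1},\lambda_{k+1})=(x_k+s_k,\lambda_k^+)$ and choose $\delta_{k+1}\in[\max\{\delta_{min},\delta_k\},\delta_{max}]$.

Let $\Omega$ be an open set containing the iterates and trial points. The following assumptions of [7] are in force from now on.

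- **A.1** $f$ and $C$ are twice continuously differentiable on $\Omega$.
- **A.2** $C_y$ is invertible on $\Omega$.
- **A.3** $f$, $C$, their first and second derivatives, and $C_y^{-1}$ are bounded on $\Omega$.
- **A.4** $H_k$, $W_k$, and the multipliers are bounded uniformly in $k$.
- **A.5** $u_k$ is bounded uniformly in $k$.

So are the conditions on the inexactness, in which $\theta=\min\{1/\kappa_3,\kappa_2/4\}$.

- **IA.1** $A_k$ and $B_k$ are bounded uniformly in $k$.
- **IA.2** $\|J_kQ_k(s_k)_u\|\le\theta\min\{\kappa_3c_k,\delta_k\}$.
- **IA.3** $\|e_k\|\le\theta\min\{\kappa_3c_k,\|s_k\|^2/(\delta_{max}\kappa_8^2)\}$, where $\kappa_8$ is a constant with $\|s_k\|\le\kappa_8\delta_k$ for all $k$.
- **IA.4** $(P_k-W_k)^T\nabla q_k(s_k^{\mathsf n})\to0$ along every subsequence on which $c_k\to0$.

We read these hypotheses as they are used in the proofs of [7, Lemmas 5.1 and 5.2]. That is, $\Omega$ contains the segments $[x_k,x_k+s_k]$, the multipliers in A.4 include the trial multipliers, and $\delta_0\le\delta_{max}$. In particular, $\delta_k\le\delta_{max}$ for all $k$.

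The constant $\kappa_8$ exists because A.5 and IA.1 give

$$
\|s_k\|\le\|s_k^{\mathsf n}\|+\|Q_k\bar D_k\|\,\|\bar D_k^{-1}(s_k)_u\|\lesssim\nu_k.
$$

The same inequality shows that

$$
\|s_k\|\lesssim\delta_{k+1}\lesssim\delta_k\qquad\text{if } s_k \text{ is rejected.} \tag{3.4}
$$

## 4. Global convergence

The first two lemmas concern a single iteration with $\delta_k>0$ at which the algorithm does not stop. The second shows that $\delta_{k+1}>0$, so all radii are positive. We use the boundedness of $c_k$ and $\delta_k$ without further mention.

We begin with the two parts of the predicted decrease. The proof of [7, Lemma 5.1] omits the cross terms in $\|r_k\|^2$. The argument below accounts for them without reducing $\theta$.

**LEMMA 4.1.** *We have $\|r_k\|\le c_k$ and, with a constant $\kappa_9>0$,*

$$
v_k\gtrsim c_k\min\{c_k,\delta_k\}, \tag{4.1}
$$

$$
h_k\ge\kappa_4\chi_k\min\{\kappa_5\chi_k,\kappa_6\delta_k\}-\kappa_9c_k. \tag{4.2}
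$$

*Proof.* Let $t_k=\kappa_2\min\{\kappa_3c_k,\delta_k\}$. By (3.1), IA.2, and IA.3,

$$
\|r_k\|\le\sqrt{c_k^2-c_kt_k}+\frac{t_k}4+\|e_k\|,\qquad \|e_k\|\le\frac{\kappa_2}4\min\Big\{\kappa_3c_k,\frac{\delta_k^2}{\delta_{max}}\Big\}\le\frac{t_k}4.
$$

If $c_k=0$, then $r_k=0$ and (4.1) is trivial. If $c_k>0$, the inequality $\sqrt{1-z}\le1-z/2-z^2/8$ on $[0,1]$ gives

$$
c_k-\|r_k\|\ge\frac{t_k^2}{8c_k}+\Big(\frac{t_k}4-\|e_k\|\Big).
$$

Both terms on the right are nonnegative. If $\delta_k\le\min\{\kappa_3c_k,\delta_{max}/2\}$, the second is at least $t_k/8$. Otherwise $t_k\ge\kappa_2\min\{\kappa_3c_k,\delta_{max}/2\}\gtrsim c_k$, and the first is $\gtrsim t_k$. Hence $v_k\ge c_k(c_k-\|r_k\|)\gtrsim c_kt_k$, which proves (4.1).

The vectors $s_k^{\mathsf n}$, $e_k$, and $r_k$ all have norm $\lesssim c_k$. By A.3 and A.4, $h_k$ therefore differs from $q_k(s_k^{\mathsf n})-q_k(s_k)$ by $\mathcal O(c_k)$. Now (4.2) follows from (3.2). □

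**LEMMA 4.2.** *The penalty update is well defined, and any change in the penalty parameter is an increase of at least $\bar\rho$. Moreover, $pred_k>0$, $\delta_{k+1}>0$, and*

$$
pred_k\ge\tfrac12\rho_kv_k. \tag{4.3}
$$

*If $s_k$ is rejected, then*

$$
pred_k\lesssim\big(1+\rho_k(c_k+\delta_k)\big)\,\delta_{k+1}^2. \tag{4.4}
$$

*Proof.* Since $\chi_k+c_k>0$, Lemma 4.1 shows that either $v_k>0$, or $v_k=0$ and $h_k>0$. So the test in Step 3 fails only if $v_k>0$ and $-2h_k/v_k>\rho_{k-1}$. This proves the first assertion. In both branches of Step 3 we have $h_k\ge-\frac12\rho_kv_k$, and (4.3) and $pred_k>0$ follow.

Let $d_k=C(x_k+s_k)-r_k$. Taylor's theorem and IA.3 give $\|d_k\|\lesssim\|s_k\|^2$. From the definitions and $\|r_k\|\le c_k$,

$$
\begin{aligned}
pred_k-ared_k&=f(x_k+s_k)-f_k-\nabla f_k^Ts_k-\tfrac12s_k^TH_ks_k+d_k^T\lambda_k^++\rho_k\big(2r_k^Td_k+\|d_k\|^2\big)\\
&\lesssim\big(1+\rho_k(c_k+\|s_k\|^2)\big)\|s_k\|^2.
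\end{aligned}
$$

At a rejected step the left side exceeds $(1-\eta_1)pred_k$. Thus (3.4) and $\|s_k\|^2\lesssim\delta_k$ give (4.4), which also forces $\delta_{k+1}>0$. At an accepted step, $\delta_{k+1}\ge\delta_{min}>0$. □

Next we show that the radius is never much smaller than the infeasibility.

**LEMMA 4.3.** *At all iterations, $c_k\lesssim\delta_k$. Consequently $v_k\gtrsim c_k^2$.*

*Proof.* Initially and after an accepted step, the radius is at least $\min\{\delta_0,\delta_{min}\}$ and the bound is clear. If $s_k$ is rejected, combine (4.1), (4.3), and (4.4), and divide by $\rho_k\ge1$:

$$
c_k\min\{c_k,\delta_k\}\lesssim\delta_{k+1}^2\lesssim\delta_k\delta_{k+1}.
$$

Whichever term attains the minimum, we get $c_{k+1}=c_k\lesssim\delta_{k+1}$. The bound on $v_k$ now follows from (4.1). □

We can now prove [7, Theorem 5.1].

**THEOREM 4.1.** *Let A.1–A.5 and IA.1–IA.4 hold. If Algorithm 3.1 does not stop, then $\liminf_{k\to\infty}(\chi_k+c_k)=0$ and*

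$$
\liminf_{k\to\infty}\big(\|D_kW_k^T\nabla f_k\|+\|C_k\|\big)=0. \tag{4.5}
$$

*In particular, the algorithm stops whenever $\epsilon_{tol}>0$.*

*Proof.* Suppose that the first assertion fails. Since every $\chi_k+c_k$ is positive, there is an $\epsilon>0$ with $\chi_k+c_k\ge\epsilon$ for all $k$. Constants may now depend on $\epsilon$. Set

$$
\gamma=\frac{\kappa_4\epsilon}4\min\Big\{\frac{\kappa_5\epsilon}{2\delta_{max}},\kappa_6\Big\},\qquad \alpha=\min\Big\{\frac{\epsilon}{2\delta_{max}},\frac{\gamma}{\kappa_9}\Big\}.
$$

If $c_k\le\alpha\delta_k$, then $\chi_k\ge\epsilon/2$, and (4.2) gives $h_k\ge2\gamma\delta_k-\kappa_9c_k$. Hence

$$
c_k\le\alpha\delta_k\quad\Longrightarrow\quad pred_k\ge h_k\ge\gamma\delta_k. \tag{4.6}
$$

*The quantity $M_k=\rho_k\max\{\alpha\delta_k,c_k\}^2$ is bounded away from zero.* Recall that $1\le\rho_k\le\rho_{k+1}$. There are three cases.

- If $s_k$ is accepted, then $M_{k+1}\ge(\alpha\delta_{min})^2$.
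- If $s_k$ is rejected and $c_k>\alpha\delta_k$, then $c_{k+1}=c_k$, so $M_{k+1}\ge\rho_kc_k^2=M_k$.
- If $s_k$ is rejected and $c_k\le\alpha\delta_k$, then (4.6) and (4.4) give $\delta_k\lesssim(1+\rho_k\delta_k)\delta_{k+1}^2$. Dividing by $\delta_k$ and using (3.4), we find
$$
1\lesssim\delta_{k+1}+\rho_k\delta_{k+1}^2\lesssim M_{k+1}^{1/2}+M_{k+1}.
$$

Thus $M_{k+1}\ge\min\{M_k,\mu\}$ for a constant $\mu>0$. By induction, $M_k\ge\min\{M_0,\mu\}>0$.

*The penalty parameter is eventually constant.* If it is increased at iteration $k$, then $h_k<0$, so $c_k>\alpha\delta_k$ by (4.6). Lemma 4.3, the update formula, (4.2), and $v_k\le c_k^2$ give

$$
1\lesssim M_k=\rho_kc_k^2\lesssim\rho_kv_k=-2h_k+\bar\rho v_k\lesssim c_k. \tag{4.7}
$$

This chain contains both $c_k\gtrsim1$ and $\rho_kc_k\lesssim1$, so $\rho_k\lesssim1$. Each increase is at least $\bar\rho$. Hence $\rho_k$ equals a constant $\rho$ for all large $k$.

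*The contradiction.* We now have $\max\{\alpha\delta_k,c_k\}\gtrsim1$, and so $\delta_k\gtrsim1$ by Lemma 4.3. Also $pred_k\gtrsim1$: use (4.6) if $c_k\le\alpha\delta_k$, and $pred_k\ge v_k/2\gtrsim c_k^2$ otherwise. For large $k$, the bounded sequence $L(x_k,\lambda_k;\rho)$ is unchanged at rejected steps and falls by at least $\eta_1pred_k\gtrsim1$ at accepted steps. So only finitely many steps are accepted. But then $\delta_{k+1}\le\alpha_1\delta_k$ for all large $k$, contrary to $\delta_k\gtrsim1$. This proves the first assertion.

*The exact residual.* Take a subsequence on which $\chi_k+c_k\to0$. Along it, $J_kW_k=0$, IA.4, A.4, and (3.1) give

$$
g_k-W_k^T\nabla f_k=(P_k-W_k)^T\nabla q_k(s_k^{\mathsf n})+W_k^TH_ks_k^{\mathsf n}\longrightarrow0.
$$

By (2.1), the $i$th component of $D(u_k,g)g$ is a continuous function of $g_i$ alone, linear on each side of zero. Its two slopes are bounded uniformly in $k$ by A.5. The maps $g\mapsto D(u_k,g)g$ therefore have a common Lipschitz constant, and

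$$
\|D_kW_k^T\nabla f_k\|\lesssim\chi_k+\|g_k-W_k^T\nabla f_k\|\longrightarrow0
$$

along the subsequence. This proves (4.5). □

## 5. The shifted coupled trust region

As displayed in [7, (3.11)], the coupled constraint includes the quasi–normal component. Taken literally, it replaces (3.3) by

$$
\|s_k^{\mathsf n}\|\le\delta_k,\qquad\|s_k^{\mathsf n}+T_k(s_k)_u\|\le\delta_k, \tag{5.1}
$$

with the coupled $T_k$, while a rejection still sets $\delta_{k+1}=\alpha_1\nu_k$. The triangle inequality now gives only $\nu_k\le2\delta_k$, so a rejection need not reduce the radius.

**COROLLARY 5.1.** *Let A.1–A.5 and IA.1–IA.4 hold, with (5.1) in place of the constraint (3.3). If $\alpha_1<1/2$, Theorem 4.1 holds as stated. For any $\alpha_1\in(0,1)$, an infinite run with $\delta_k\le\delta_{max}$ for all $k$ satisfies (4.5), unless all but finitely many steps are rejected and $\inf_k\delta_k>0$.*

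*Proof.* The bound $\nu_k\le2\delta_k$ suffices for the existence of $\kappa_8$ and for (3.4). The stronger bound $\nu_k\le\delta_k$ was used only twice: to keep $\delta_k\le\delta_{max}$, and to show that an infinite run of rejections drives the radius to zero. This proves the second statement. If $\alpha_1<1/2$, both facts follow from $\delta_{k+1}\le2\alpha_1\delta_k$ at rejected steps. □

The bound $\delta_k\le\delta_{max}$ is presupposed in [7], both by the acceptance rule and by the proof of Lemma 5.1. The exceptional case in the corollary does occur, so no proof can remove it.

**EXAMPLE 5.1.** Let $f(y,u)=2u^2-u$ and $C(y,u)=1+y-u$, with no bounds and exact computations. Take

$$
x_0=0,\quad H_k=0,\quad\lambda_k=\lambda_k^+=0,\quad\delta_0=\delta_{max}=\rho_{-1}=1,\quad\alpha_1=1/\sqrt2,\quad\epsilon_{tol}<2.
$$

The choices $s_0^{\mathsf n}=(-1,0)^T$ and $(s_0)_u=1$ give $s_0=(0,1)^T$. They satisfy (3.1), (3.2), and (5.1) with $\kappa_1=\dots=\kappa_7=1$. We find $h_0=v_0=1$, $pred_0=2$, and $ared_0=0$, so the step is rejected. Since $\nu_0=\sqrt2$, the new radius is $\delta_1=1$. The same iteration can therefore repeat forever with $\|C_k\|=1$, although all assumptions hold on a ball containing $0$ and $s_0$.

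## 6. Conclusions

Under the hypotheses of [7], global convergence of the decoupled and coupled algorithms follows from three one–step lemmas and the inequality $M_{k+1}\ge\min\{M_k,\mu\}$. That inequality and the chain (4.7) replace the analysis of the penalty parameter and the trust radius that [7] imports from [2]. The reset of the radius to at least $\delta_{min}$ after an accepted step is used in Lemma 4.3 and in the induction. Algorithms without this reset are not covered by the argument.

## REFERENCES

[1] T. F. COLEMAN AND Y. LI, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[2] J. E. DENNIS, M. EL–ALEM, AND M. C. MACIEL, *A global convergence theory for general trust–region–based algorithms for equality constrained optimization*, SIAM J. Optim., 7 (1997), pp. 177–207.

[3] J. E. DENNIS, M. HEINKENSCHLOSS, AND L. N. VICENTE, *Trust–region interior–point SQP algorithms for a class of nonlinear programming problems*, SIAM J. Control Optim., 36 (1998), pp. 1750–1794.

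[4] M. EL–ALEM, *A global convergence theory for the Celis–Dennis–Tapia trust–region algorithm for constrained optimization*, SIAM J. Numer. Anal., 28 (1991), pp. 266–290.

[5] F. A. M. GOMES, M. C. MACIEL, AND J. M. MARTÍNEZ, *Nonlinear programming algorithms using trust regions and augmented Lagrangians with nonmonotone penalty parameters*, Math. Programming, 84 (1999), pp. 161–200.

[6] M. HEINKENSCHLOSS AND D. RIDZAL, *A matrix–free trust–region SQP method for equality constrained optimization*, SIAM J. Optim., 24 (2014), pp. 1507–1541.

[7] M. HEINKENSCHLOSS AND L. N. VICENTE, *Analysis of inexact trust–region interior–point SQP algorithms*, Tech. Report TR95–18, Department of Computational and Applied Mathematics, Rice University, 1995, revised 1996.

[8] ———, *Analysis of inexact trust–region SQP algorithms*, SIAM J. Optim., 12 (2002), pp. 283–302.

[9] M. J. D. POWELL, *On the global convergence of trust region algorithms for unconstrained minimization*, Math. Programming, 29 (1984), pp. 297–303.

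[10] S. SUN AND J. NOCEDAL, *A trust–region algorithm for noisy equality constrained optimization*, arXiv:2411.02665, 2024.

[11] J. C. ZIEMS AND S. ULBRICH, *Adaptive multilevel inexact SQP methods for PDE–constrained optimization*, SIAM J. Optim., 21 (2011), pp. 1–40.
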